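# A SHORT PROOF OF JIN'S ERROR ESTIMATE FOR THE ITERATIVELY REGULARIZED GAUSS-NEWTON METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iteratively regularized Gauss-Newton method produces approximations $x_k^\delta$ to a solution $x^\dagger$ of a nonlinear ill-posed equation from data with noise level $\delta$. Jin (2000) introduced an a posteriori stopping index $k_\delta$, depending on a parameter $c\ge 25/4$, and bounded the resulting error by a multiple of $\inf_k\{\|x_k-x^\dagger\|+\delta/\sqrt{\alpha_k}\}$. Here $x_k$ are the noise-free iterates and $\alpha_k$ the regularization parameters. We give a short, self-contained proof under the same hypotheses: a range condition on the derivative, a scaling condition, bounded ratios $\alpha_k/\alpha_{k+1}$, and a sufficiently close initial guess. The proof rests on one induction, which compares the iterates with Tikhonov regularization of the linearized problem. It needs no stability estimate for $x_k^\delta-x_k$, and it gives the explicit constant $10\sqrt c$.

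*Key words and phrases.* Nonlinear ill-posed problems, iteratively regularized Gauss-Newton method, stopping rule, oracle inequality.

## 1. INTRODUCTION

Many inverse problems, such as the identification of coefficients in differential equations, lead to an equation

$$F(x)=y, \tag{1}$$

in which $F:D(F)\subset X\to Y$ is a Fréchet differentiable operator between real Hilbert spaces. We fix a solution $x^\dagger$ of (1) and suppose that the available data $y^\delta$ satisfy

$$\|y^\delta-y\|\le\delta \tag{2}$$

with a known $\delta>0$. When (1) is ill-posed, it has to be regularized. The iteratively regularized Gauss-Newton method of Bakushinskii [1] starts from a guess $x_0^\delta=x_0$ and computes

$$x_{k+1}^\delta=x_k^\delta-\big(\alpha_kI+F'(x_k^\delta)^*F'(x_k^\delta)\big)^{-1}\big(F'(x_k^\delta)^*(F(x_k^\delta)-y^\delta)+\alpha_k(x_k^\delta-x_0)\big). \tag{3}$$

The parameters are required to obey, for some $r>1$,

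$$\alpha_k>0,\qquad 1\le \alpha_k/\alpha_{k+1}\le r,\qquad \alpha_k\to0. \tag{4}$$

We write $x_k$ for the iterates obtained with $y$ in place of $y^\delta$.

The accuracy of the method depends on when it is stopped. Blaschke, Neubauer and Scherzer [4] analyzed the discrepancy principle, whose rate saturates at $O(\delta^{1/2})$. To pass this barrier, Jin [6] adapted a parameter choice for Tikhonov regularization due to Gfrerer [5] and Scherzer, Engl and Kunisch [11]. Under the hypotheses recalled in Section 2, he proved that the resulting index $k_\delta$ satisfies

$$\|x_{k_\delta}^\delta-x^\dagger\|\le C\inf_{k\ge0}\Big\{\|x_k-x^\dagger\|+\frac{\delta}{\sqrt{\alpha_k}}\Big\} \tag{5}$$

with $C$ independent of $\delta$. The convergence and the order optimal rates in [6] are consequences of (5).

The proof in [6] first shows that the rule terminates and studies the noise-free iteration. It then requires three further results:

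- the stability estimate $\|x_k^\delta-x_k\|\le\delta/\sqrt{\alpha_k}$ up to an auxiliary index [6, Lemma 5.1];
- an inequality connecting the errors of two different noise-free iterates [6, Lemma 4.4];
- a transfer of the stopping criterion from $x_k^\delta$ to $x_k$ and from $F'(x_k^\delta)$ to $F'(x^\dagger)$ [6, Lemma 5.2], which relies on a perturbation lemma from [11].

The same three steps are used in [7] to obtain (5) under a Lipschitz condition and a source condition. Versions of the first two underlie the analysis of the discrepancy principle by Jin and Tautenhahn [9].

We show that (5) can be proved without these steps. We never subtract one nonlinear iterate from another. Instead, a single lemma, valid for $\delta\ge0$, compares the errors with an explicit linear sequence $u_k$, for as long as $\|u_k\|$ dominates the noise. The stopping criterion is then used directly, at the point $x_k^\delta$ where it is evaluated.

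Several ingredients are known. Comparison with the linearized problem appears for exact data in [6, Lemma 4.3], and for noisy data in the proof of [7, Lemma 2.2]. Bounding the nonlinearity error by the linear errors up to a balancing index is an idea from the work of Bauer, Hohage and Munk on Lepskij's rule [2, 3]. The distinction between indices before and after the stopping index is standard for linear problems; see [10] and [8, Theorem 3.1]. Our splitting (18) is a variant of those in [6, Lemma 4.4] and [9, Lemma 1]. The contribution here is an arrangement of these ideas that makes the three steps above unnecessary. None of the cited results is used in the proof.

Section 2 states the theorem, Section 3 contains the comparison with the linearized problem, and Section 4 completes the proof.

## 2. THE STOPPING RULE AND THE MAIN RESULT

The rule and the nonlinearity condition are those of [6].

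**Rule 2.1.** Given $c\ge1$, define $\rho_k\ge 0$ by

$$\rho_k^2=\alpha_k\Big(F(x_k^\delta)-y^\delta,\ \big(\alpha_kI+F'(x_k^\delta)F'(x_k^\delta)^*\big)^{-1}(F(x_k^\delta)-y^\delta)\Big), \tag{6}$$

and let $k_\delta$ be the smallest $k\ge0$ with $\rho_k\le\sqrt c\,\delta$.

**Assumption 2.1.** The domain $D(F)$ contains the closed ball $B$ with center $x^\dagger$ and radius $p>3\|x_0-x^\dagger\|$. For some constant $K_0$, and for all $x,\tilde x\in B$ and $v\in X$, one can find $h(x,\tilde x,v)\in X$ with

$$(F'(x)-F'(\tilde x))v=F'(\tilde x)h(x,\tilde x,v),\qquad \|h(x,\tilde x,v)\|\le K_0\|x-\tilde x\|\,\|v\|.$$

We also impose the scaling and closeness conditions

$$\|F'(x^\dagger)\|^2\le\alpha_0/3,\qquad 12rK_0\|x_0-x^\dagger\|\le1. \tag{7}$$

In [6] the first of these is assumed at every point of $B$.

**Theorem 2.1.** *Suppose that Assumption 2.1, (2), (4) and (7) hold, and let $c\ge25/4$. Then the noise-free iterates are well defined. For every $\delta>0$, the iteration (3) stays in $B$ until Rule 2.1 stops it at a finite index $k_\delta$, and*

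$$\|x_{k_\delta}^\delta-x^\dagger\|\le 8\,\|x_k-x^\dagger\|+10\sqrt c\,\frac{\delta}{\sqrt{\alpha_k}}\qquad\text{for all }k\ge0. \tag{8}$$

*In particular, (5) holds with $C=10\sqrt c$.*

This contains [6, Theorem 2.1], and it shows that the constant there can be chosen independently of $r$.

## 3. SOME RESULTS ASSOCIATED WITH THE LINEARIZED PROBLEM

Throughout this section Assumption 2.1, (2), (4) and (7) are in force. We also allow $\delta=0$, in which case $x_k^\delta=x_k$. Put

$$e_k=x_k^\delta-x^\dagger,\qquad \sigma_k=\frac{\delta}{\sqrt{\alpha_k}},\qquad R_\alpha(x)=\alpha\big(\alpha I+F'(x)^*F'(x)\big)^{-1}.$$

Both $R_\alpha(x)$ and $I-R_\alpha(x)$ have norm at most $1$. Our comparison sequence is

$$u_0=e_0,\qquad u_{k+1}=R_{\alpha_k}(x^\dagger)e_0\quad(k\ge0).$$

It does not depend on $\delta$, and it is the error that (3) would produce for the linearized equation with exact data. The function $\alpha/(\alpha+\lambda)$ is nondecreasing in $\alpha$, and it grows by a factor of at most $r$ when $\alpha$ does. By (7) it is at least $3/4$ for $\alpha=\alpha_0$ and $0\le\lambda\le\|F'(x^\dagger)\|^2$. Hence the spectral theorem gives

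$$\|u_{k+1}\|\le\|u_k\|\ \ (k\ge0),\qquad \|u_k\|\le r\|u_{k+1}\|\ \ (k\ge1),\qquad \|u_0\|\le\tfrac43\|u_1\|. \tag{9}$$

The first lemma contains all that we need from the range condition. Part (a) is formula (15) of [6]. Part (b) is the case of [6, Lemma 4.2] that we need, with the constant halved.

**Lemma 3.1.** *Let $x\in B$, $e=x-x^\dagger$ and $\kappa=K_0\|e\|$.*

(a) *There is $z\in X$ such that*

$$F(x)-y=F'(x)z,\qquad \|z-e\|\le\tfrac12\kappa\|e\|. \tag{10}$$

(b) *For every $\alpha>0$,*

$$\|R_\alpha(x)-R_\alpha(x^\dagger)\|\le\kappa. \tag{11}$$

*Proof.* Write $A=F'(x)$ and $T=F'(x^\dagger)$.

(a) Let $d=F(x)-y-Ae=\int_0^1(F'(x^\dagger+te)-A)e\,dt$. For $w\in Y$, Assumption 2.1 gives

$$|(d,w)|\le\int_0^1(1-t)\kappa\|e\|\,\|A^*w\|\,dt=\tfrac12\kappa\|e\|\,\|A^*w\|.$$

By the Riesz theorem, the functional $A^*w\mapsto(d,w)$ is represented by some $g\in X$ with $\|g\|\le\frac12\kappa\|e\|$. Then $d=Ag$, and we take $z=e+g$.

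(b) For $a,b\in X$ let $v=R_\alpha(x)a$ and $w=R_\alpha(x^\dagger)b$, so that $A^*Av=\alpha(a-v)$ and $T^*Tw=\alpha(b-w)$. By Assumption 2.1,

$$(T-A)v=Th_1,\qquad (T-A)w=Ah_2,\qquad \|h_1\|\le\kappa\|v\|,\quad\|h_2\|\le\kappa\|w\|$$

for suitable $h_1,h_2\in X$. Therefore

$$\begin{aligned}
\big((R_\alpha(x)-R_\alpha(x^\dagger))a,b\big)&=(v,b)-(a,w)=\alpha^{-1}\big[(Tv,Tw)-(Av,Aw)\big]\\
&=\alpha^{-1}\big[(Th_1,Tw)+(Av,Ah_2)\big]=(h_1,b-w)+(a-v,h_2)\\
&\le\kappa\big(\|v\|\,\|b-w\|+\|a-v\|\,\|w\|\big).
\end{aligned}$$

Since $(v,a-v)\ge0$, we have $\|v\|^2+\|a-v\|^2\le\|a\|^2$, and likewise $\|w\|^2+\|b-w\|^2\le\|b\|^2$. By the Cauchy-Schwarz inequality, the last line of the display is at most $\kappa\|a\|\,\|b\|$. $\square$

Whenever $x_k^\delta\in B$, we denote by $z_k$ an element satisfying (10) for $x=x_k^\delta$.

Let $m$ be the smallest index with $\sigma_m>2\|u_m\|$. If $\delta>0$, then $m$ is finite, because $\sigma_k\to\infty$. If $\delta=0$, there is no such index and we set $m=\infty$.

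**Lemma 3.2.** *For every integer $k$ with $0\le k\le m$, the iterate $x_k^\delta$ is well defined and lies in $B$, and*

$$\|e_k\|\le3\|e_0\|,\qquad \|e_k-u_k\|\le\tfrac13\|u_k\|+\tfrac23\sigma_k. \tag{12}$$

*If $k\ge1$, then also*

$$\|e_k\|\le\tfrac83\|u_{k-1}\|. \tag{13}$$

*Proof.* The case $k=0$ is clear. Assume (12) for some $k<m$, so that $x_k^\delta\in B$, and write $A=F'(x_k^\delta)$ and $R=R_{\alpha_k}(x_k^\delta)$. Substituting $F(x_k^\delta)=y+Az_k$ in (3), we get

$$e_{k+1}=Re_0+(I-R)(e_k-z_k)+(\alpha_kI+A^*A)^{-1}A^*(y^\delta-y).$$

The last term has norm at most $\sigma_k/2$, since $\sqrt\lambda/(\alpha_k+\lambda)\le1/(2\sqrt{\alpha_k})$. By Lemma 3.1, the bound $\|e_k\|\le3\|e_0\|$, and (7),

$$\|e_{k+1}-u_{k+1}\|\le K_0\big(\|e_0\|+\tfrac12\|e_k\|\big)\|e_k\|+\tfrac12\sigma_k\le\frac1{4r}\|e_k\|+\tfrac12\sigma_k. \tag{14}$$

Next, $\|e_k\|\le\frac43r\|u_{k+1}\|+\frac23\sigma_k$. This follows from (12) and (9) if $k\ge1$, and from the last inequality of (9) if $k=0$. Inserting it in (14) gives

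$$\|e_{k+1}-u_{k+1}\|\le\tfrac13\|u_{k+1}\|+\tfrac23\sigma_k.$$

As $\sigma_k\le\sigma_{k+1}$, this proves the second part of (12) for $k+1$. Since $k<m$, we have $\sigma_k\le2\|u_k\|$, so it also gives

$$\|e_{k+1}\|\le\tfrac43\|u_{k+1}\|+\tfrac43\|u_k\|\le\tfrac83\|u_k\|\le3\|e_0\|.$$

This proves the remaining assertions for $k+1$. $\square$

Taking $\delta=0$, we see that all noise-free iterates are well defined and satisfy $\|x_k-x^\dagger-u_k\|\le\frac13\|u_k\|$. Thus

$$\|u_k\|\le\tfrac32\|x_k-x^\dagger\|\qquad(k\ge0). \tag{15}$$

Nothing else about these iterates will be needed.

## 4. PROOF OF THE MAIN RESULT

*Proof of Theorem 2.1.* Let $\delta>0$. We begin with two estimates valid for $k\le m$. By (7) and (12) we have $K_0\|e_k\|\le\frac14$. Hence (10) and (12) give

$$\|z_k-u_k\|\le\tfrac18\|e_k\|+\|e_k-u_k\|\le\tfrac12\|u_k\|+\tfrac34\sigma_k. \tag{16}$$

Now put $A=F'(x_k^\delta)$ and $W=\sqrt{\alpha_k}\,(\alpha_kI+AA^*)^{-1/2}$. Then $\rho_k=\|W(Az_k+y-y^\delta)\|$ and $\|W\|\le1$, so $\rho_k$ differs from $\|WAz_k\|$ by at most $\delta$. If $\{E_\lambda\}$ is the spectral family of $A^*A$, then

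$$\|WAz_k\|^2=\int\frac{\alpha_k\lambda}{\alpha_k+\lambda}\,d\|E_\lambda z_k\|^2.$$

For $0<\alpha\le\alpha_k$ and $\lambda\ge0$,

$$\alpha\Big(\frac{\lambda}{\alpha+\lambda}\Big)^2\le\frac{\alpha\lambda}{\alpha+\lambda}\le\frac{\alpha_k\lambda}{\alpha_k+\lambda}\le\alpha_k.$$

Consequently

$$\sqrt\alpha\,\|(I-R_\alpha(x_k^\delta))z_k\|-\delta\ \le\ \rho_k\ \le\ \sqrt{\alpha_k}\,\|z_k\|+\delta\qquad(0<\alpha\le\alpha_k). \tag{17}$$

At $k=m$ we have $\|u_m\|<\sigma_m/2$, so (16) yields $\|z_m\|\le\frac32\|u_m\|+\frac34\sigma_m\le\frac32\sigma_m$. By (17), $\rho_m\le\frac52\delta\le\sqrt c\,\delta$. Hence the rule stops at an index $n:=k_\delta\le m$, and Lemma 3.2 applies up to that index. It remains to prove (8), for which we distinguish two cases.

(i) Let $k<n$. By (13), (9) and (15),

$$\|e_n\|\le\tfrac83\|u_{n-1}\|\le\tfrac83\|u_k\|\le4\|x_k-x^\dagger\|.$$

(ii) Let $k\ge n$. With $S=R_{\alpha_k}(x_n^\delta)$, write

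$$u_n=Su_n+(I-S)(u_n-z_n)+(I-S)z_n. \tag{18}$$

The vector $R_{\alpha_k}(x^\dagger)u_n$ equals $R_{\alpha_{n-1}}(x^\dagger)u_{k+1}$ if $n\ge1$, and $u_{k+1}$ if $n=0$. In either case its norm is at most $\|u_k\|$. So (11) and $K_0\|e_n\|\le\frac14$ give

$$\|Su_n\|\le\|u_k\|+\tfrac14\|u_n\|.$$

By (16) and $\sigma_n\le\sigma_k$,

$$\|(I-S)(u_n-z_n)\|\le\tfrac12\|u_n\|+\tfrac34\sigma_k.$$

Finally, (17) at the index $n$ with $\alpha=\alpha_k$, together with $\rho_n\le\sqrt c\,\delta$, gives

$$\|(I-S)z_n\|\le(\sqrt c+1)\sigma_k.$$

Adding these three bounds and moving $\frac34\|u_n\|$ to the left, we obtain

$$\|u_n\|\le4\|u_k\|+(4\sqrt c+7)\sigma_k.$$

It now follows from (12) and (15) that

$$\|e_n\|\le\tfrac43\|u_n\|+\tfrac23\sigma_k\le8\|x_k-x^\dagger\|+\big(\tfrac{16}3\sqrt c+10\big)\sigma_k.$$

Since $10\le4\sqrt c$, this implies (8). $\square$

## REFERENCES

[1] A. B. Bakushinskii, *The problem of the convergence of the iteratively regularized Gauss-Newton method*, Comput. Math. Math. Phys., 32 (1992), 1353–1359.

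[2] F. Bauer and T. Hohage, *A Lepskij-type stopping rule for regularized Newton methods*, Inverse Problems, 21 (2005), 1975–1991.

[3] F. Bauer, T. Hohage and A. Munk, *Iteratively regularized Gauss-Newton method for nonlinear inverse problems with random noise*, SIAM J. Numer. Anal., 47 (2009), 1827–1846.

[4] B. Blaschke, A. Neubauer and O. Scherzer, *On convergence rates for the iteratively regularized Gauss-Newton method*, IMA J. Numer. Anal., 17 (1997), 421–436.

[5] H. Gfrerer, *An a posteriori parameter choice for ordinary and iterated Tikhonov regularization of ill-posed problems leading to optimal convergence rates*, Math. Comp., 49 (1987), 507–522.

[6] Q. N. Jin, *On the iteratively regularized Gauss-Newton method for solving nonlinear ill-posed problems*, Math. Comp., 69 (2000), 1603–1623.

[7] Q. Jin, *A convergence analysis of the iteratively regularized Gauss-Newton method under Lipschitz condition*, arXiv:0803.2373 (2008).

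[8] Q. Jin and P. Mathé, *Oracle inequality for a statistical Raus-Gfrerer type rule*, arXiv:1206.3101 (2012).

[9] Q. Jin and U. Tautenhahn, *On the discrepancy principle for some Newton type methods for solving nonlinear inverse problems*, Numer. Math., 111 (2009), 509–558; arXiv:0810.4185.

[10] T. Raus and U. Hämarik, *On the quasioptimal regularization parameter choices for solving ill-posed problems*, J. Inverse Ill-Posed Probl., 15 (2007), 419–439.

[11] O. Scherzer, H. W. Engl and K. Kunisch, *Optimal a posteriori parameter choice for Tikhonov regularization for solving nonlinear ill-posed problems*, SIAM J. Numer. Anal., 30 (1993), 1796–1838.
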